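# Iterated Bootstrap Confidence Limits of Arbitrary Order in Regular and Nonregular Smooth Function Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a smooth function of a mean whose gradient vanishes at the true mean, the iterated $m$ out of $n$ bootstrap of Cheung, Lee and Young has one-sided coverage error $O(n^{-2/3})$. Assuming a nonsingular covariance matrix and sufficiently many moments and derivatives, we construct two more accurate confidence limits, each using $k$ levels of resampling. The first is nonrandomized and has error $O(n^{-k})$ at a fixed distribution, whether or not the gradient vanishes. It requires a nonzero derivative of some order and a Cramér condition on powers of the observations, and it excludes at most one nominal level. The second is randomized and has error $O(n^{-2k\epsilon})$, for any chosen $\epsilon\in(0,1/2)$, uniformly over distributions with bounded moments and covariance bounded below. It requires no Cramér condition and no nonzero derivative, but adds a term of order $n^{-1+\epsilon}$ to interval length.

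*Key words and phrases:* bootstrap iteration, coverage error, degeneracy, smooth function model, uniformity, weighted bootstrap.

## 1. Introduction

Bootstrap confidence limits for a smooth function $\theta=g(\mu)$ of a population mean are well understood when $\nabla g(\mu)\ne0$. The percentile method is then consistent, and nested resampling reduces its coverage error to any desired order; see Hall (1986), Beran (1987) and Hall and Martin (1988). When $\nabla g(\mu)=0$, the estimator has a different rate and a non-normal limit, and the ordinary bootstrap fails. The analyst seldom knows which situation applies, or whether the truth lies between the two.

Several repairs restore consistency in the nonregular case. Babu (1984) subtracted the linear term from the bootstrap statistic, Shao (1994) used resamples of size $m=o(n)$, and Datta (1995) used preliminary shrinkage. Coverage accuracy was studied by Cheung, Lee and Young (2005), hereafter CLY. For a positive definite Hessian they obtained error $O(n^{-1/2})$ for the $m$ out of $n$ bootstrap, and $O(n^{-2/3})$ for a two-level scheme with three resample sizes. These limits are not asymptotically correct when $\nabla g(\mu)\ne0$, and CLY left open the construction of one bootstrap scheme with small error in both regimes.

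Later work has concentrated on first-order validity. Chen and Fang (2019) extended Babu's correction to general functionals. Bei and Navjeevan (2026) gave uniformly valid, possibly conservative, intervals near a point of degeneracy. They also ruled out locally quantile-unbiased estimators that converge at rate $n$ and whose limiting densities at zero are bounded below. We know of no published improvement on the rate $n^{-2/3}$ for general $g$ in the model of CLY.

We give two answers to their question. Both assume a nonsingular covariance matrix and sufficiently many moments and derivatives.

The first is a nonrandomized limit with error $O(n^{-k})$ after $k$ levels of resampling, so that two levels give $O(n^{-2})$. It covers the regular case, singular and indefinite Hessians, and degeneracy of any finite order, without being told which applies. One nominal level is excluded in degenerate cases where the leading Taylor term changes sign. The rate requires Cramér's condition for powers of the observations. Under the ordinary Cramér condition of CLY, the error is $O(n^{-r})$ for any prescribed $r<1$, even with one level.

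That result concerns a fixed distribution. We show that, in general, neither this limit nor those of CLY can be uniformly accurate near a minimum of $g$. Our second limit is uniformly accurate. It perturbs the estimator by a normal variable with standard deviation $n^{-1+\epsilon}$, $0<\epsilon<1/2$, and its coverage error is at most
$$C\{n|\nabla g(\mu)|^2+n^{2\epsilon}\}^{-k}$$
over distributions with bounded moments and covariance bounded below, including lattice distributions. The perturbation is negligible in the regular case. In the case treated by CLY it lengthens intervals by a factor of order $n^\epsilon$.

The ingredients have precedents. The first limit uses Babu's correction. Both use additive iteration as in Hall and Martin (1988), together with weights of the kind studied by DiCiccio and Romano (1990). Lee and Young (2003) showed that, in regular problems, one weighted iteration is worth two ordinary ones. Artificial noise has been used against degeneracy by Schennach and Wilhelm (2017) and Dai, Shen and Pan (2024), and against lattice effects by Lahiri (1993). Our contribution is the combination, and a coverage theory of every order at and near degeneracy.

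Section 2 fixes the setting and Section 3 defines the limits. Section 4 states the results, and Section 5 applies them to testing. Section 6 concludes. Proofs are in the Appendix.

## 2. Problem Setting

Let $X_1,\dots,X_n$ be independent observations from a distribution $F$ on $\mathbb R^d$, with mean $\mu$ and nonsingular covariance matrix $\Sigma$. Let $g$ be a Borel function, and put $\theta=g(\mu)$ and $\hat\theta=g(\bar X)$. We seek an upper limit for $\theta$ of fixed level $\alpha\in(0,1)$. Write $\beta=1-\alpha$ and $z_\alpha=\Phi^{-1}(\alpha)$.

Let $g_i(x)[z]=D^ig(x)[z,\dots,z]/i!$ be the $i$th Taylor term of $g$ at $x$. The *order* of the problem is
$$p=\min\{i\ge1:g_i(\mu)\ne0\}.$$
If $p$ is finite, then $n^{p/2}(\hat\theta-\theta)$ converges in law to $g_p(\mu)[Z_0]$, where $Z_0\sim N(0,\Sigma)$. Let $q$ be the $\beta$-quantile of this limit, and put
$$\alpha_0=\mathbb P\{g_p(\mu)[Z_0]>0\}.$$
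If $\alpha\ne\alpha_0$, then $q\ne0$. When $g_p(\mu)$ does not change sign, $\alpha_0$ is $0$ or $1$, so this holds at every level.

The main result of CLY takes $p=2$ and $\nabla^2g(\mu)$ positive definite, and assumes Cramér's condition, $\limsup_{|t|\to\infty}|\mathbb Ee^{\mathrm it^TX_1}|<1$. Each of their three limits equals $\hat\theta-n^{-1}\{q+o_p(1)\}$.

Bootstrap quantiles depend on higher sample moments, so one of our results uses the following condition.

**(C$_s$)** List the monomials in $X_1$ of degrees $1,\dots,s$ by increasing degree, and delete each one that is almost surely an affine function of its predecessors. The remaining vector satisfies Cramér's condition.

This holds for all $s$ if $X_1$ is a polynomial in a random vector whose law has an absolutely continuous component with density positive on some ball; see Bhattacharya and Ghosh (1978).

## 3. Iterated Bootstrap Confidence Limits

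For a distribution $G$, let $\mu_G$ and $\Sigma_G$ be its mean and covariance, and let $\hat G$ be the empirical distribution of $n$ independent draws from $G$. Thus $\hat F$ is the empirical distribution of the data. Let $\xi$ be an independent standard normal variable, and let $\lambda=n^\epsilon$. We use either the *corrected root*
$$R(G)=g(\mu_{\hat G})-\sum_{i=0}^{p-1}g_i(\mu_G)[\mu_{\hat G}-\mu_G],\tag{1}$$
or the *perturbed root*
$$R(G)=g(\mu_{\hat G})-g(\mu_G)+\lambda\xi/n.\tag{2}$$
Up to scale, their leading terms are respectively
$$L_G=g_p(\mu_G)[Z_0],\qquad L_G=\nabla g(\mu_G)^TZ_0+n^{-1/2}\lambda\xi,$$
where now $Z_0\sim N(0,\Sigma_G)$.

Define a reweighted version of $G$ by
$$G^\sharp(dy)=\{1-n^{-1/2}u_G^T(y-\mu_G)\}\,G(dy),\qquad u_G=\Sigma_G^{-1}\frac{\partial_x\mathbb E[Z_0;L_G\le x]}{\partial_x\mathbb P(L_G\le x)},\tag{3}$$
with $x$ set to the $\beta$-quantile of $L_G$. For (2),
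$$u_G=z_\beta\nabla g(\mu_G)\{\nabla g(\mu_G)^T\Sigma_G\nabla g(\mu_G)+\lambda^2/n\}^{-1/2}.$$
For (1) with $p=1$, the same formula holds with $\lambda=0$. For even $p$, symmetry gives $u_G=0$, so no weighting is needed. If (3) is undefined or has a negative weight, take $G^\sharp=G$. An undefined root is set to zero.

Starting from $a_0=0$, define
$$e_j(G)=\text{the $\beta$-quantile of }R(G)-a_j(\hat G),\qquad a_{j+1}(G)=a_j(G)+e_j(G^\sharp).\tag{4}$$
Evaluating $a_k(\hat F)$ takes $k$ nested levels of resampling. As usual, the theory concerns exact bootstrap quantiles and ignores Monte Carlo error.

Let $\hat p$ be the least $i\ge1$ for which $g_i(\bar X)$ exists and has a coefficient exceeding $n^{-1/4}$ in modulus, with $\hat p=1$ if there is none. Our first limit is
$$U_k(\alpha)=\hat\theta-a_k(\hat F),$$
computed from (1) with $p$ replaced by the same $\hat p$ at every level. Our second limit is
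$$U_k^\lambda(\alpha)=\hat\theta+\lambda\xi/n-a_k(\hat F),$$
computed from (2). It involves no estimate of the order.

## 4. Theory

Our first theorem treats a fixed distribution in either regime.

**Theorem 1.** *Let $k\ge1$. Suppose that $\Sigma$ is nonsingular, that the order $p$ is finite, and that $\alpha\ne\alpha_0$ if $p\ge2$. Suppose that $g$ is $s$ times continuously differentiable near $\mu$ and that $\mathbb E|X_1|^s<\infty$.*

(i) *If $s\ge s_0(d,k,p)$ and* (C$_s$) *holds, then*
$$\mathbb P_F\{\theta\le U_k(\alpha)\}=\alpha+O(n^{-k}).$$

(ii) *If $1/2\le r<1$, $s\ge s_0(d,k,p,r)$ and $F$ satisfies Cramér's condition, then*
$$\mathbb P_F\{\theta\le U_k(\alpha)\}=\alpha+O(n^{-r}).$$

*Here $s_0$ is finite and depends only on the arguments shown. In both cases $U_k(\alpha)=\hat\theta-n^{-p/2}\{q+O_p(n^{-1/2})\}$.*

In the setting of CLY, therefore, $U_k(\alpha)$ agrees with their limits to first order, and the gain in accuracy costs nothing in asymptotic length. The next result shows that the error bound cannot in general be made uniform by any recalibration of this kind.

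**Proposition 1.** *Let $g$ be twice continuously differentiable near $\mu_0$, with $\nabla g(\mu_0)=0$. Let $H=\nabla^2g(\mu_0)/2$ and $\Sigma$ be positive definite, with $H\Sigma$ not a multiple of the identity. Put $F_h=N(\mu_0+n^{-1/2}h,\Sigma)$. Suppose that an upper limit $U$ satisfies*
$$n|U-\hat\theta|\le C(1+n^{1/2}|\bar X-\mu_0|)\tag{5}$$
*for some constant $C$, with $F_0$-probability tending to one. Then, for every $\delta>0$,*
$$\liminf_{n\to\infty}\ \sup_{|h|\le\delta}\big|\mathbb P_{F_h}\{g(\mu_0+n^{-1/2}h)\le U\}-\alpha\big|>0.$$

Condition (5) holds for $U_k(\alpha)$ and for the limits of CLY. The perturbed limit escapes it. For a compact set $\mathcal K\subset\mathbb R^d$ and $A>0$, let $\mathcal F_s$ consist of all $F$ such that $\mu\in\mathcal K$, $\mathbb E|X_1|^s\le A$, and all eigenvalues of $\Sigma$ are at least $1/A$.

**Theorem 2.** *Let $k\ge1$, $\alpha\in(0,1)$, $0<\epsilon<1/2$ and $\lambda=n^\epsilon$. There is a finite $s=s(d,k,\epsilon)$ with the following property. If $g$ is $s$ times continuously differentiable on a neighbourhood of $\mathcal K$, then there is a constant $C$ such that, for all $n$ and all $F\in\mathcal F_s$,*
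$$\big|\mathbb P_F\{\theta\le U_k^\lambda(\alpha)\}-\alpha\big|\le C\{n|\nabla g(\mu)|^2+\lambda^2\}^{-k}\le Cn^{-2k\epsilon}.\tag{6}$$
*Uniformly over $\mathcal F_s$,*
$$U_k^\lambda(\alpha)=\hat\theta+\frac{\lambda\xi}n+z_\alpha\Big\{\frac{\nabla g(\mu)^T\Sigma\nabla g(\mu)}n+\frac{\lambda^2}{n^2}\Big\}^{1/2}+O_p(n^{-1}).\tag{7}$$
*If $G^\sharp$ is replaced by $G$ in* (4), *these statements hold with $k/2$ in place of $k$ in the exponents of* (6).

At a fixed regular $F$, the error in (6) is $O(n^{-k})$, and (7) agrees to first order with the delta method. The unweighted version uses only ordinary resampling and evaluations of $g$. The impossibility theorem of Bei and Navjeevan (2026) does not apply, since the rate of convergence at degeneracy is $n/\lambda$.

**Corollary 1.** *Let $g$ be infinitely differentiable near $\mathcal K$. Let $\mathcal F$ be a class with means in $\mathcal K$, covariance eigenvalues bounded away from zero, and uniformly bounded moments of each order. There are sequences $k_n\to\infty$ and $\epsilon_n\to0$, depending on $g$, $\mathcal F$ and $\alpha$, such that $U_{k_n}^{\lambda}(\alpha)$ with $\lambda=n^{\epsilon_n}$ has coverage error $O(n^{-r})$ for every $r$, and*
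$$U_{k_n}^\lambda(\alpha)-\theta=O_p(n^{-1/2}|\nabla g(\mu)|+n^{-1+\epsilon_n}),$$
*both uniformly over $\mathcal F$.*

An informal account of the mechanism is as follows. Iteration works when the law of the root changes little as $F$ moves by its sampling error. Near a critical point this fails, because the gradient changes by as much as its own size. Small resamples damp this effect, but they introduce errors of order $1/m$. Root (1) removes the unstable terms while keeping the sample size $n$, and its law changes by order $\rho=n^{-1/2}$. Root (2) masks them, and its law changes by order $\rho=\{n|\nabla g(\mu)|^2+\lambda^2\}^{-1/2}$. Each iteration multiplies the error by $\rho$. The weights offset the mean displacement of $\hat F$ given that the root equals its quantile, which improves this factor to $\rho^2$.

## 5. Use in Hypothesis Testing

Two limits at levels $\alpha/2$ and $1-\alpha/2$ form a two-sided interval; for the perturbed limits we use the same $\xi$ in both. By (18) below, the end points are correctly ordered outside an event whose probability is within the stated coverage error. Inverting the perturbed interval thus gives a test of $g(\mu)=\theta_0$ with rejection probability $\alpha+O(n^{-2k\epsilon})$, uniformly over null distributions in $\mathcal F_s$. This includes the hypothesis that a product of two means is zero.

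CLY test whether $\mu$ is a critical point with nonsingular Hessian. They assume that $g$ takes finitely many values at such points, and reject when their interval contains none of them. Suppose Theorem 1(i) applies at both levels. Our nonrandomized end points then lie within $o(1)$ of $\theta$ with probability $1-O(n^{-k})$, so under the null only the true critical value matters. Using them gives null rejection probability $\alpha+O(n^{-k})$, in place of $\alpha+O(n^{-2/3})$.

## 6. Conclusion

Under the conditions of Theorem 1(i), degeneracy does not reduce the benefit of iteration: each level gains a factor $n^{-1}$ in both regimes. Theorem 2 extends accuracy of any polynomial order to the transition between them, at the price of randomization and some extra length near degeneracy.

Our schemes replace $m$ out of $n$ resampling, and do not sharpen the bounds for the particular limits of CLY. We have not minimized the number of moments, shown that the exponents are sharp, or shown that the factor $n^\epsilon$ is needed. We report no simulations. The cost of nested resampling grows geometrically with $k$, and a practical choice of $\lambda$ should reflect the scale of $g$.

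## Appendix

Throughout, $c$ and $C$ are positive constants that may change, and $n$ is large.

### A.1. Preliminary results

**Lemma 1.** *Let $T$ and $h$ be smooth functions of $\omega\in\mathbb R^{d+1}$ and of a parameter $\pi$, with $h$ and its derivatives rapidly decreasing in $\omega$. Let $I$ be an open interval. Suppose that near the support of $h$ there is a smooth vector field $\mathcal V$ with $\mathcal V^T\nabla_\omega T=1$ wherever $T\in I$, and that $T$, $\mathcal V$ and their derivatives grow at most polynomially there. Suppose these bounds are locally uniform in $\pi$. Then $\langle h\rangle=\int h\,\mathbf 1\{T\le x\}\,d\omega$ is smooth in $(x,\pi)$ for $x\in I$, and*
$$\partial_x\langle h\rangle=\langle\operatorname{div}(h\mathcal V)\rangle,\qquad\partial_\pi\langle h\rangle=\langle\partial_\pi h\rangle-\partial_x\langle h\,\partial_\pi T\rangle.\tag{8}$$

**Proof of Lemma 1.** Replace the indicator by $K((x-T)/b)$, where $K$ is a smooth distribution function with $K(-1)=0$ and $K(1)=1$. For small $b$, the first identity is an integration by parts and the second is the chain rule. The sets $\{T=x\}$ meet the support of $h$ in null sets. Hence, as $b\to0$, the integrals converge boundedly to limits continuous in $(x,\pi)$. The identities pass to the limit in integrated form, and can be iterated. ∎

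Let $Y_1,\dots,Y_n$ be independent copies of a $D$-vector $Y$ with covariance $V$, possibly singular. Split vectors as $y=(y',y'')$ with $y'\in\mathbb R^d$, and suppose that the covariance $\Sigma$ of $Y'$ is nonsingular. Put
$$S=n^{-1/2}\sum_{i=1}^n(Y_i-\mathbb EY),\qquad Z=S',\qquad S_0\sim N(0,V),\qquad Z_0=S_0'.$$
The variable $\xi$ is independent of these. The Edgeworth polynomials are defined by the formal identity
$$\sum_{i\ge0}t^iP_i(y)=\exp\Big\{\sum_{l\ge3}t^{l-2}\operatorname{cum}_l(y^TY)/l!\Big\}.$$

Let $Q$ be a nonzero homogeneous polynomial of degree $p$ in $\omega=(z,\xi)$. Call $x$ *admissible* if $p=1$ or $x\ne0$. For an integer $J$ and a polynomial $\Delta$ on $\mathbb R^D$ of degree at most $J+p$, define
$$\Psi(x,Q,\Delta,\kappa,t)=\sum_{i,l=0}^J\frac{t^i}{l!}P_i(\partial_y)(-\partial_x)^l\,\mathbb E\big[\Delta(S_0+y)^l;\ Q(Z_0+y',\xi)\le x\big]\Big|_{y=0}.\tag{9}$$
Here $\kappa$ lists the moments of $Y$ up to order $J+2$. If $\Delta$ involves only a subvector of $y$ containing $y'$, then only the moments of that subvector enter.

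Write $S_0''=BZ_0+W$, with $W$ independent of $Z_0$. Substitute $z=Z_0+y'$ and integrate out $W$. The expectation in (9) becomes $\langle h\rangle$ with $T=Q$, where $h$ is the normal density $\phi_\Sigma(z-y')\phi(\xi)$ times a polynomial in $z$, $y$, $V$, $\Sigma^{-1}$ and the coefficients of $\Delta$. This formula defines $\Psi$ whenever $\Sigma$ is positive definite, even if $\kappa$ is not a moment vector.

Lemma 1 applies with
$$\mathcal V=\frac{\nabla Q}{\nabla Q^T\nabla T}\quad(p=1),\qquad\mathcal V=\frac{\zeta(Q)\,\omega}{\omega^T\nabla T}\quad(p\ge2).\tag{10}$$
Here $\zeta$ is smooth with compact support, vanishes near $0$, and equals $1$ near $x$; recall that $\omega^T\nabla Q=pQ$. Consequently $\Psi$ is infinitely differentiable in all its arguments on the open set where $Q\ne0$, $x$ is admissible and $\Sigma$ is positive definite.

**Lemma 2.** *Let $r>0$, $0<\epsilon\le1/2$, $\rho\le n^{-\epsilon}$ and $J\ge p+1+2r/\epsilon$. Let $(x,Q,\Sigma)$ range over a compact subset of that open set, and let the coefficients of $\Delta$ be $O(\rho)$. Assume one of the following.*

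(a) *$p=1$, and the coefficient $b$ of $\xi$ in $Q$ satisfies $b\ge cn^{\epsilon-1/2}$.*

(b) *$Q$ does not involve $\xi$, and $1-|\mathbb Ee^{\mathrm it^TY}|^2\ge c\min(|t|^2,1)-Cn^{-1/4}$ for $|t|\le n^r$.*

(c) *$Q$ does not involve $\xi$, $\epsilon=1/2$, $r<1$, and the inequality in* (b) *holds when $t''=0$.*

*There is an even $M\ge J+3$, depending only on $(D,J,p,r,\epsilon)$, such that, uniformly subject to these conditions and $\mathbb E|Y|^M\le C$,*
$$\mathbb P\{Q(Z,\xi)+\Delta(S)\le x\}=\Psi(x,Q,\Delta,\kappa,n^{-1/2})+O(n^{-r}).$$

Case (a) uses the principle, developed by Götze and Hipp (1978), that expansions for smooth functions do not need Cramér's condition.

**Proof of Lemma 2.** *Smoothing.* Choose $\delta_1>0$ with $3\delta_1<\min(\epsilon,1/4)$, and also $3\delta_1<1-r$ in case (c). Put $\delta=\delta_1/(J+p+1)$. Let $\psi(y)=\psi_1(n^{-\delta}y)$, where $\psi_1$ is smooth, takes values in $[0,1]$, equals one for $|y|\le1$ and vanishes for $|y|\ge2$. Rosenthal's inequality gives $\mathbb E\{1-\psi(S)\}=O(n^{-r})$ if $M\ge r/\delta$. Set
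$$f(y)=\psi(y)\,K\big(\{x-Q(y',0)-\Delta(y)\}/b\big).$$

In case (a), take $K=\Phi$. The required probability is then $\mathbb Ef(S)+O(n^{-r})$. In cases (b) and (c), take $b=n^{-r}$ and $K$ as in the proof of Lemma 1. Up to $O(n^{-r})$, the probability then lies between the values of $\mathbb Ef(S)$ at $x-b$ and $x+b$. Since $\Psi$ is locally Lipschitz, it suffices in each case to expand $\mathbb Ef(S)$.

*Fourier approximation.* For each $l$ we have $\partial_j^lf=O(\Lambda_j^l)$, where
$$\Lambda_j=n^{(J+p)\delta}(1+1/b)\quad(j\le d),\qquad\Lambda_j=n^{(J+p)\delta}(1+\rho/b)\quad(j>d).$$
The Fourier transform therefore satisfies
$$|\hat f(t)|\le C_l\,n^{D\delta}\big(1+\max_j|t_j|/\Lambda_j\big)^{-l}.$$
Thus $\int|\hat f|=O(n^{C_0})$, with $C_0$ independent of $M$. Outside the box $\mathcal T=\{t:|t_j|\le n^\delta\Lambda_j\text{ for all }j\}$, the integral of $|\hat f|$ against any fixed power of $1+|t|$ is $O(n^{-r})$. On $\mathcal T$ we estimate
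$$\mathcal E(t)=\mathbb Ee^{\mathrm it^TS}-e^{-t^TVt/2}\sum_{i=0}^{M-3}n^{-i/2}P_i(\mathrm it).$$

First let $|t|\le n^{1/2-\delta_1}$. Put
$$\sigma^2=t^TVt,\qquad m_l=n^{1-l/2}\,\mathbb E|t^T(Y-\mathbb EY)|^l.$$
Then $m_M=O(n^{1-M\delta_1})$, which tends to zero for large $M$. The characteristic function expansion of Bhattacharya and Rao (1976, Theorem 9.10), applied to the scalar variable $t^TY$, states that
$$|\mathcal E(t)|\le C_Mm_M(1+\sigma^{2M-6})e^{-\sigma^2/4}\qquad\text{if }m_M\le c_M\sigma^2,$$
where the constants depend only on $M$.

If instead $m_M>c_M\sigma^2$, then $m_l\le\sigma^2+m_M=O(m_M)$ for $2\le l\le M$. The cumulants of $t^TS$ of these orders are then $O(m_M)$, so both terms of $\mathcal E(t)$ are $1+O(m_M)$. In either case $\mathcal E(t)=O(n^{1-M\delta_1})$.

Next let $t\in\mathcal T$ with $|t|>n^{1/2-\delta_1}$. There are no such points in case (a). Put
$$m(t)^2=1-|\mathbb Ee^{\mathrm it^TY/\sqrt n}|^2=2\,\mathbb E\sin^2\{t^T(Y_1-Y_2)/(2\sqrt n)\}.$$
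By Minkowski's inequality $m$ is subadditive, and $m(t)^2\le t^TVt/n$. In case (b), $m(t)\ge cn^{-\delta_1}$. In case (c), $|t''|=O(n^{1/2-2\delta_1})$, so again
$$m(t)\ge m(t',0)-m(0,t'')\ge cn^{-\delta_1}.$$
Both $|\mathbb Ee^{\mathrm it^TS}|$ and $e^{-t^TVt/2}$ are at most $e^{-nm(t)^2/2}$. Hence $\mathcal E(t)$ is smaller than every power of $1/n$ here.

Take $M$ with $C_0+1-M\delta_1\le-r$. Fourier inversion gives
$$\mathbb Ef(S)=\sum_{i=0}^{M-3}n^{-i/2}P_i(\partial_y)\,\mathbb Ef(S_0+y)\big|_{y=0}+O(n^{-r}).\tag{11}$$

*Expansion in $\Delta$.* For $0\le\tau\le1$ and $|y|\le1$, let
$$\Gamma(x,y,\tau)=\mathbb E\big[\psi(S_0+y);\ Q(Z_0+y',\xi)+\tau\Delta(S_0+y)\le x\big].$$
Then $\mathbb Ef(S_0+y)$ equals $\Gamma(x,y,1)$ in case (a), and $\int\Gamma(x-bu,y,1)\,dK(u)$ otherwise.

Condition on $W$, substitute $z=Z_0+y'$, and take $T=Q+\tau\Delta$ in Lemma 1. Near the support of $\psi$, the quantities $\Delta$, $\nabla_z\Delta$ and $z^T\nabla_z\Delta$ are $O(\rho n^{(J+p)\delta})=o(1)$. The fields (10) therefore meet the requirements of that lemma. They and their derivatives are bounded by polynomials in $|\omega|+|W|$ that do not depend on $n$.

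By (8), every derivative of $\Gamma$ is bounded. Moreover, $\partial_\tau^l\Gamma$ is obtained by inserting $\Delta^l$ in the expectation and applying $(-\partial_x)^l$. It is thus $O(\rho^l)$, together with its derivatives in $x$ and $y$.

Expand $\Gamma$ about $\tau=0$ to degree $J$. The error is $O(\rho^{J+1})=O(n^{-r})$, also after differentiation in $y$. At $\tau=0$ the fields (10) are defined everywhere, so (8) and normal tail bounds allow us to remove $\psi$ with an error smaller than every power of $1/n$. The terms of (11) with $i>J$ are $O(n^{-r})$, as is the effect of averaging over $u$. What remains is (9). ∎

### A.2. Proof of Theorems 1 and 2

In Theorem 1, Rosenthal's inequality gives $|\bar X-\mu|\le n^{-1/3}$ with probability $1-O(n^{-k})$. On this event $\hat p=p$, so we may use the true order. In both theorems the coverage event is then $\{R(F)-a_k(\hat F)\ge0\}$. For Theorem 2, all bounds below are uniform over $\mathcal F_s$.

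*Step 1: normalization.* For Theorem 1, put
$$\epsilon=1/2,\qquad\rho=n^{-1/2},\qquad\nu=n^{p/2}.$$
For Theorem 2, use $p=1$ in what follows, whatever the true order, and put
$$\rho=\{n|\nabla g(\mu)|^2+\lambda^2\}^{-1/2},\qquad\nu=\rho n.$$
In both cases $cn^{-1/2}\le\rho\le n^{-\epsilon}$. Take $r=k$, except in Theorem 1(ii). Fix $J$ as in Lemma 2, and set $\eta=\epsilon/2$, $d_0=1$ and $d_{j+1}=(J+2)d_j+1$.

Let $Y$ list the monomials of degrees $1,\dots,d_k$ in an observation $X$, so that $Y'=X$. Let $\kappa_G$ list the $G$-expectations of the monomials of degrees $1,\dots,d_{k+1}$. For Theorem 1(i), reduce both lists as in (C$_s$). The deleted relations hold throughout the support of $F$, and hence under every $G$ considered below. The moments entering (9) are fixed affine functions of $\kappa_G$, and we regard $\Psi$ as a function of this vector.

Introduce the coordinates
$$w_G=\rho\sqrt n\,(\kappa_G-\kappa_F),\qquad\kappa(w)=\kappa_F+w/(\rho\sqrt n),$$
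and let $\mu(w)$ be the mean contained in $\kappa(w)$. For the two theorems respectively, define
$$Q_w=g_p(\mu(w))[z],\qquad Q_w=\rho\sqrt n\,\nabla g(\mu(w))^Tz+\rho\lambda\xi.$$
In both, let $\Pi_w(z)=\nu\sum_{i=p+1}^{p+J}n^{-i/2}g_i(\mu(w))[z]$. Form $S$ and $Z$ from the sample defining $\hat G$. If $w=w_G$ is small and $|Z|\le Cn^\eta$, Taylor's theorem gives
$$\nu R(G)=Q_w(Z,\xi)+\Pi_w(Z)+O(n^{-r}),\tag{12}$$
because the remainder is $O(\rho n^{-J/2+\eta(p+J+1)})$.

For a function of $w$, write $f=\mathcal O(b_n)$ if $f$ and its derivatives are $O(b_n)$ on a ball about zero whose radius does not depend on $n$ or $F$. For polynomials this refers to the coefficients. The radius may be reduced finitely many times. Only finitely many derivatives are needed: each round of Step 2 uses $J$ more, and $s\ge p+(k+3)J$ supplies enough.

Since $\rho\sqrt n\ge c$, we have $Q_w=\mathcal O(1)$ and $\Pi_w=\mathcal O(\rho)$. Indeed, in Theorem 2 the coefficient vector of $Q_0$ has length one, and derivatives of $Q_w$ of order $l\ge1$ carry the bounded factor $(\rho\sqrt n)^{1-l}$. Thus $(Q_0,\kappa_F)$ stays in a compact set on which $Q\ne0$ and $\Sigma$ is positive definite.

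*Step 2: a deterministic recursion.* At $\Delta=0$ and $t=0$, $\Psi$ is the distribution function of $Q(Z_0,\xi)$. For $Q=Q_0$, its $\beta$-quantile is admissible and the density there is positive. This is clear for $p=1$. For $p\ge2$ we have $q\ne0$, and $Q_0$ has the sign of $q$ on an open cone. Conditioning on the direction of $Z_0$ then gives positivity.

By the implicit function theorem, the equation $\Psi=\beta$ has a smooth solution $x=\Theta(Q,\Delta,\kappa,t)$ near the relevant compact set, with $\partial_x\Psi\ge c$ near that solution. Put $q(w)=\Theta(Q_w,0,\kappa(w),0)$.

By (9), the derivative of $\Theta$ at $(Q_w,0,\kappa(w),0)$ in the direction $\Delta(y)=\ell^Ty$ is $\ell^Tv(w)$, where
$$v(w)=\frac{\partial_x\mathbb E[S_0;Q_w\le x]}{\partial_x\mathbb P(Q_w\le x)}\bigg|_{x=q(w)}=\operatorname{Cov}(Y,X)\,u(w).\tag{13}$$
Here the covariance and $u(w)$, defined as in (3), are computed from $\kappa(w)$. The second equality follows by regressing $S_0$ on $Z_0$. Both $u$ and $v$ are $\mathcal O(1)$. In the coordinates of degree at most $d_k$, we have the exact identities
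$$w_{\hat G}=w_G+\rho S,\qquad w_{G^\sharp}=w_G-\rho v(w_G),\tag{14}$$
the second holding when $w_G$ is small and the weights are nonnegative.

Starting from $\tilde a_0=0$, define
$$\begin{aligned}
\Delta_j(w)(y)&=\Pi_w(y')-\sum_{l=1}^J\frac{\rho^l}{l!}D^l\tilde a_j(w)[y,\dots,y],\\
x_j(w)&=\Theta(Q_w,\Delta_j(w),\kappa(w),n^{-1/2}),\\
\tilde e_j(w)&=x_j(w)-\tilde a_j(w)
\end{aligned}$$
for $j\le k$, and
$$\tilde a_{j+1}(w)=\tilde a_j(w)+\tilde e_j(w-\rho v(w))$$
for $j<k$.

These definitions are consistent. If $\tilde a_j$ involves only coordinates of degree at most $d_j$, then $\tilde e_j$ involves degrees at most $(J+2)d_j$, and by (13) $\tilde a_{j+1}$ involves degrees at most $d_{j+1}$. So $y$ and $v$ are needed only in degrees at most $d_k$. Induction also gives $\tilde a_j=\mathcal O(1)$, $\Delta_j=\mathcal O(\rho)$ and $x_j=q(w)+\mathcal O(\rho)$.

We claim that
$$\tilde e_j=\mathcal O(\rho^{2j}),\qquad 0\le j\le k.\tag{15}$$
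This holds for $j=0$. If it holds for some $j<k$, then
$$\tilde a_{j+1}-\tilde a_j=\tilde e_j-\rho\,\nabla\tilde e_j^{\,T}v+\mathcal O(\rho^{2j+2}),\tag{16}$$
and hence
$$\Delta_{j+1}-\Delta_j=-\rho\,\nabla\tilde e_j^{\,T}y+\mathcal O(\rho^{2j+2}).$$
On the segment from $\Delta_j$ to $\Delta_{j+1}$, the derivative of $\Theta$ differs by $\mathcal O(\rho)$ from its value at $\Delta=0$, $t=0$. Integrating along the segment and using (13) gives
$$x_{j+1}-x_j=-\rho\,\nabla\tilde e_j^{\,T}v+\mathcal O(\rho^{2j+2}).\tag{17}$$
Since $\tilde e_{j+1}=\tilde e_j+(x_{j+1}-x_j)-(\tilde a_{j+1}-\tilde a_j)$, equations (16) and (17) prove (15) for $j+1$.

Without weights, the recursion is $\tilde a_{j+1}=\tilde a_j+\tilde e_j$. If $\tilde e_j=\mathcal O(\rho^j)$, then $\Delta_{j+1}-\Delta_j=\mathcal O(\rho^{j+1})$, and so $\tilde e_{j+1}=x_{j+1}-x_j=\mathcal O(\rho^{j+1})$.

*Step 3: the resampling distributions.* Take $M$ from Lemma 2, and put $s_1=Md_k\ge d_{k+1}$ and $\eta_0=\eta/(2s_1+2)$. Let $\mathcal H$ consist of the monomials of degree at most $s_1$ and the functions $e^{\mathrm it^TY}$ with $|t|\le n^r$.

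Put $\mathcal G_0=\{F\}$. For $1\le i\le2k+1$, let $\mathcal G_i$ consist of the finitely supported distributions $G$ on $\operatorname{supp}F\cap\{|x|\le n^{\eta_0}\}$ for which
$$\sup_{h\in\mathcal H}|\mathbb E_Gh-\mathbb E_Fh|\le i\,n^{\eta-1/2}.$$
On these classes $w_G=O(\rho n^\eta)=o(1)$, and $\mathbb E_G|Y|^M$ is bounded. They have two further properties, uniformly in $G$.

First, if $G\in\mathcal G_i$ with $0\le i\le2k$, then $\hat G\in\mathcal G_{i+1}$ with probability $1-O(n^{-r})$. On this event $|S|\le Cn^\eta$. For $G=F$, the support and monomial requirements follow from the inequalities of Markov and Rosenthal once $s$ is large enough. For $i\ge1$, the monomials are bounded by $n^{\eta/2}$ and Hoeffding's inequality applies. For the exponentials, apply Hoeffding's inequality on a grid of mesh $1/n$, which has polynomially many points. The bound extends between grid points because $\mathbb E_G|Y|$ and $\mathbb E_{\hat G}|Y|$ are bounded once the monomials are controlled.

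Second, if $G\in\mathcal G_i$ with $1\le i\le2k$, then $G^\sharp\in\mathcal G_{i+1}$. Indeed, the weights in (3) are $1+O(n^{\eta_0-1/2})$. They are therefore positive, and they change each $\mathbb E_Gh$ by $O(n^{\eta/2-1/2})$.

Lemma 2 applies uniformly on these classes. For Theorem 2, condition (a) holds because $\rho\lambda\ge cn^{\epsilon-1/2}$. For Theorem 1, a vector with finite covariance that satisfies Cramér's condition has a characteristic function $\chi$ with $1-|\chi(t)|^2\ge c\min(|t|^2,1)$. Since $\eta=1/4$, the definition of $\mathcal G_i$ gives (b) in part (i), and (c) in part (ii).

*Step 4: comparison of the recursions.* We prove by induction on $j\le k$ that
$$\nu a_j(G)=\tilde a_j(w_G)+O(n^{-r})\qquad\text{uniformly for }G\in\mathcal G_{2(k-j)+1}.\tag{18}$$
This is trivial for $j=0$. Assume it for $j$, let $G\in\mathcal G_0\cup\mathcal G_{2(k-j)}$, and write $w=w_G$. By (12), (14), (18) and Step 3, with probability $1-O(n^{-r})$,
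$$\nu\{R(G)-a_j(\hat G)\}=Q_w(Z,\xi)+\Delta_j(w)(S)-\tilde a_j(w)+O(n^{-r}).$$
Here the Taylor remainder for $\tilde a_j(w+\rho S)$ is $O((\rho n^\eta)^{J+1})=O(n^{-r})$.

Lemma 2 and the smoothness of $\Psi$ now give, for $x$ in a neighbourhood of $q(0)$ of fixed size,
$$\mathbb P\big[\nu\{R(G)-a_j(\hat G)\}\le x-\tilde a_j(w)\big]=\Psi(x,Q_w,\Delta_j(w),\kappa(w),n^{-1/2})+O(n^{-r}).\tag{19}$$
The same holds with strict inequality. Since $\Psi=\beta$ at $x_j(w)$ and $\partial_x\Psi\ge c$ nearby,
$$\nu e_j(G)=\tilde e_j(w_G)+O(n^{-r}).$$
If $j<k$ and $G\in\mathcal G_{2(k-j)-1}$, apply this to $G^\sharp$. Then (4) and (14) give (18) for $j+1$.

Finally, take $j=k$, $G=F$ and $x=\tilde a_k(0)=x_k(0)-\tilde e_k(0)$ in (19). By (15),
$$\mathbb P\{R(F)-a_k(\hat F)<0\}=\beta+O(\rho^{2k}+n^{-r}).$$
As $n^{-k}\le C\rho^{2k}$, this proves the coverage statements. Enlarging $C$ in (6) covers small $n$. Without weights, the same argument gives $\rho^k$ in place of $\rho^{2k}$.

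In either version, $\tilde a_k=q(w)+\mathcal O(\rho)$ and $w_{\hat F}=O_p(\rho)$. So (18) gives $\nu a_k(\hat F)=q(0)+O_p(\rho)$. Dividing by $\nu$ yields the last assertion of Theorem 1 and (7). ∎

### A.3. Proof of Proposition 1

The argument uses analytic continuation, a classical tool for similar tests; see Linnik (1968). After a linear change of coordinates, which only alters $C$ and $\delta$, we may take $\Sigma=I$ and $H$ diagonal with $H_{11}<H_{22}$. Suppose that the supremum tends to zero along a subsequence. Choose $\tau>0$ so that the ellipsoid $\{h:h^THh=\tau\}$ lies in $\{|h|<\delta\}$.

The statistic $Z=n^{1/2}(\bar X-\mu_0)$ is sufficient, so
$$\varphi_n(z)=\mathbb P\{U<g(\mu_0)+\tau/n\mid Z=z\}$$
does not depend on $h$. Along a further subsequence, $\varphi_n$ converges weak-star in $L^\infty$ to some $\varphi$ with $0\le\varphi\le1$. Under $F_0$ we have $n\{\hat\theta-g(\mu_0)\}=Z^THZ+o_p(1)$. Hence (5) forces $\varphi$ to vanish almost everywhere outside a ball, of radius $K$ say.

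For each $h$ on the ellipsoid, the intermediate value theorem gives $h_n\to h$ with $g(\mu_0+n^{-1/2}h_n)=g(\mu_0)+\tau/n$. The noncoverage probability under $F_{h_n}$ is $\int\varphi_n(z)\phi_I(z-h_n)\,dz$, and it tends to $\beta$. Therefore
$$\int\varphi(z)\phi_I(z)e^{h^Tz}\,dz=\beta e^{h^Th/2}.$$

Take $h=(a\cos t,b\sin t,0,\dots,0)^T$, where $a=(\tau/H_{11})^{1/2}$ exceeds $b=(\tau/H_{22})^{1/2}$. Both sides are entire functions of $t$, so they agree at $t=\mathrm iy$ for real $y$. There the left side has modulus at most $\exp(Ka\cosh y)$, while the right side is at least $\beta\exp\{(a^2-b^2)\cosh^2y/2\}$. Letting $y\to\infty$ gives a contradiction. ∎

### A.4. Proof of Corollary 1

For each integer $l\ge3$, apply Theorem 2 with $\epsilon=1/l$ and $k=l^2$. Choose strictly increasing $n_l$ such that, for $n\ge n_l$ and all $F\in\mathcal F$, the coverage error is at most $n^{-l}$, and the remainder in (7) exceeds $\lambda/n$ in modulus with probability at most $1/l$. Use these values of $\epsilon$ and $k$ when $n_l\le n<n_{l+1}$. The result follows, since $\hat\theta-\theta=O_p(n^{-1/2}|\nabla g(\mu)|+n^{-1})$ uniformly. ∎
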